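# Order-Preserving Regression Estimation in Dimension Reduction Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weighted Nadaraya-Watson estimator is order-preserving: raising a response never lowers the estimate. This article determines how far an estimator with this property, linear or not, can escape the curse of dimensionality. Let a bounded regression function with Lipschitz gradient depend on $k$ unknown coordinates, or on $k$ unknown linear combinations, of $d$ covariates, where $k$ and $d$ are known and fixed. Up to logarithmic factors, the minimax squared error of order-preserving estimators is $n^{-4/(4+r)}$. At an interior point, $r=\min(d,2k)$ in both models. For the integrated error, $r=k$ with unknown coordinates and $r=\min(d,2k-1)$ with unknown linear combinations. In additive models, $r=d$ under both losses. We also determine the logarithmic factors, except for the integrated error in the single-index model. The upper bounds hold for geometrically α-mixing covariates with a density bounded below on a cube, and sub-Gaussian martingale difference errors. The lower bounds hold already for independent data with uniform covariates, Gaussian or binary responses, and quadratic regression functions.

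*Key words and phrases:* additive model; α-mixing; conditional distribution; index model; minimax rate; nonlinear smoother; variable selection; weighted Nadaraya-Watson estimator.

*AMS 2020 subject classification.* Primary 62G08, 62C20; secondary 62M10, 62G20.

## 1 Introduction

A regression method is often applied to many responses at the same covariates. In forecasting, for example, one smooths the indicators $I(Y_t\le y)$ for every $y$ and hopes to obtain a distribution function. This is guaranteed only if the method is *order-preserving*, that is, if larger responses give larger estimates. Local linear fitting lacks the property. The weighted Nadaraya-Watson estimator of Hall and Presnell (1999) and Hall, Wolff and Yao (1999) has it. Cai (2001) proved that, for α-mixing data with one covariate, this estimator has the same asymptotic bias and variance as the local linear estimator at interior points. In that setting, order preservation is free.

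Cai (2001) remarked that the ideas carry over to several covariates. With $d$ covariates, however, the squared error of local linear fitting is of order $n^{-4/(4+d)}$, and the relevant competitors are methods that exploit structure. If the regression function depends on only $k$ coordinates or $k$ linear combinations, the rate $n^{-4/(4+k)}$ is attainable, up to logarithmic factors, without knowing which ones; see Gaïffas and Lecué (2007), Bertin and Lecué (2008) and Goldenshluger and Lepski (2009). If it is additive, the rate is $n^{-4/5}$ (Stone, 1985). Hall and Yao (2005) used dimension reduction for conditional distributions. These methods are not designed to preserve order, since raising one response may change the selected variables or directions.

We ask whether order preservation is still free in these models. Writing the minimax squared error as $n^{-4/(4+r)}$ and ignoring logarithms, we find the following values of the effective dimension $r$.

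| Model | All estimators (known) | Order-preserving, at an interior point | Order-preserving, integrated |
|---|---|---|---|
| $k$ unknown coordinates | $k$ | $\min(d,2k)$ | $k$ |
| $k$ unknown linear combinations | $k$ | $\min(d,2k)$ | $\min(d,2k-1)$ |
| additive | $1$ | $d$ | $d$ |

The table refers to bounded functions with Lipschitz gradient, fixed $k$ and $d$, and the sampling conditions of Section 3. The entries below $d$ in the last two columns require nonlinear estimators: no smoother with nonnegative weights determined by the covariates does better than $r=d$, even when $k=1$.

Earlier results on the limits of order preservation mostly concern linear smoothers. Hall and Müller (2003), whose term we use, studied the boundary bias of nonnegative weights and proposed nonlinear remedies; see also Das and Politis (2020). It is classical that linear smoothers need negative weights to exploit more than two derivatives; see, for instance, Samworth (2012). Monotone difference schemes have a similar limit on their accuracy (Harten, Hyman and Lax, 1976). Tan, Agarwal and Yu (2022) showed that a class of regression trees cannot exploit additivity. The closest positive result known to us is that of Deng and Zhang (2020), whose max-min block estimator adapts to irrelevant variables when the regression function is isotonic. We impose no shape restriction.

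Our estimator is also a max-min of local averages. Formulas of this kind occur in isotonic regression, in Chatterjee (2024), and in the work of Juditsky and Nemirovski (2020) on unions of convex classes. The use of a pilot function resembles guided smoothing (Glad, 1998). Our lower bounds use a one-sided version of the two-point method of Donoho and Liu (1991), together with the second moment method for mixtures (Ingster and Suslina, 2003). The main new step is the construction of the averaging windows from level sets, which makes the integrated rates faster than the pointwise rates.

Dependence is measured by the strong mixing coefficient of the covariate process,
$$\alpha(t)=\sup\{|P(A\cap B)-P(A)P(B)|:\ A\in\sigma(X_s,s\le0),\ B\in\sigma(X_s,s\ge t)\}.$$

Section 2 defines the models and the estimator. Section 3 states the upper and lower bounds and compares them with the weighted Nadaraya-Watson method. The Appendix contains the proofs.

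## 2 Order-Preserving Estimation

Let $\{(X_t,Y_t)\}$ be stationary, with $X_t\in\mathbb R^d$. For a measurable function $\phi$, put
$$Z_t=\phi(Y_t),\qquad m(x)=E(Z_t\mid X_t=x),\qquad \varepsilon_t=Z_t-m(X_t).$$
We estimate $m$ on $\Omega=[0,1]^d$. An estimator $\widehat m(x)$ is a jointly measurable function of $x$ and $\{(X_t,Z_t)\}_{t=1}^n$. It is *order-preserving* if it is nondecreasing in each $Z_t$ when its other arguments are fixed.

The property is also a form of stability. Suppose that adding a constant to all responses adds the same constant to the estimate. Then order preservation is equivalent to
$$|\widehat m(x;Z)-\widehat m(x;Z^*)|\le\max_t|Z_t-Z_t^*|\qquad\text{for all }Z,Z^*\in\mathbb R^n \tag{2.1}$$
(Crandall and Tartar, 1980). This inequality prevents errors from being amplified when a smoother is iterated, as in multi-step forecasting and dynamic programming (Gordon, 1995).

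Fix $L\ge1$ and $1\le k\le d$. Let $\mathcal H$ be the class of functions on $\mathbb R^d$ such that
$$|m(x)|\le L,\qquad |\nabla m(x)-\nabla m(z)|\le L|x-z|\qquad\text{for all }x,z.$$
Write $P_V$ for the orthogonal projection onto a subspace $V$. We consider three subclasses.

- The *index class* $\mathcal I_k$ consists of those $m\in\mathcal H$ with $m=m\circ P_V$ for some $V$ of dimension $k$.
- The *selection class* $\mathcal S_k$ is defined likewise, with $V$ spanned by $k$ coordinate vectors. In particular, $\mathcal S_d=\mathcal H$.
- The *additive class* $\mathcal A$ consists of those $m\in\mathcal H$ that are sums of functions of one coordinate each.

To motivate our estimator, take finitely many windows $D$, and let $\bar X_D$ and $\bar Z_D$ be the means of the observations with $X_t\in x+D$. Linear programming duality gives
$$\min\Big\{\sum_D w_D\bar Z_D:\ w_D\ge0,\ \sum_D w_D=1,\ \sum_D w_D(\bar X_D-x)=0\Big\}
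=\sup_{\beta}\min_D\{\bar Z_D-\beta^T(\bar X_D-x)\}.$$
The left side is a weighted Nadaraya-Watson estimate, with the moment constraint used by Cai (2001). The right side corrects local averages by a linear pilot function and then takes a max-min. We shall let the pilot range over the model, and allow windows that are not neighborhoods of the origin.

We first work on $Q=[-1,1]^d$, with an effective sample size $\bar n$. Let $|D|$ denote Lebesgue measure, and let $\mathcal F$ be $\mathcal S_k$ or $\mathcal I_k$. A *scheme* for $\mathcal F$ with constant $\kappa$ consists of:

- a finite set of pilots $\mathcal F_0\subset\mathcal F$, containing $0$, that approximates every member of $\mathcal F$ to within $1/\bar n$ uniformly on $2Q$;
- bandwidths $h_l=2^lh_0$, $0\le l\le l^*$, with $h_{l^*}\le\bar n^{-1/\kappa}$;
- finite families $\mathcal D_l$ of Borel subsets of $Q$;
- Borel functions $\ell_f:Q\to\{0,\dots,l^*\}$, $f\in\mathcal F_0$, with $\ell_f\equiv0$ for $f=0$.

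Two requirements are imposed. First, the windows must be large in relation to their number:
$$\sum_{D\in\mathcal D_l}\exp(-\kappa\,\bar n\,|D|\,h_l^4)\le32^{-(l+1)}\qquad\text{for every }l. \tag{2.2}$$
Second, for all $f_1,f_2\in\mathcal F_0$ and $x\in Q$, with $l=\max\{\ell_{f_1}(x),\ell_{f_2}(x)\}$, some $D\in\mathcal D_l$ must satisfy
$$(f_1-f_2)(x+u)\ge(f_1-f_2)(x)-\kappa h_l^2\qquad\text{for all }u\in D. \tag{2.3}$$
Explicit schemes are given in Lemmas 3–5.

Let $N_D$ be the number of $X_t$ in $x+D$. For a tuning constant $\tau$, specified in Lemma 1, define
$$\widetilde m(x)=\max_{f\in\mathcal F_0}\ \min_{l}\ \min_{D\in\mathcal D_l:\,N_D>0}\Big[f(x)+\frac1{N_D}\sum_{X_t\in x+D}\{Z_t-f(X_t)\}+\tau h_l^2-3\tau h_{\ell_f(x)}^2\Big], \tag{2.4}$$
where an empty minimum is $+\infty$, and set
$$\widehat m(x)=\operatorname{median}\{\min_tZ_t,\ \widetilde m(x),\ \max_tZ_t\}. \tag{2.5}$$

To cover $\Omega$ up to its boundary, divide $(0,1)$ into the intervals with endpoints $2^{-j-1}$ and $2^{-j}$, $j\ge1$, and their reflections about $1/2$. Products of these intervals partition the interior of $\Omega$ into boxes $R$. Each box stays in $\Omega$ when doubled about its center, and
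$$\sum_R|R|^a<\infty\qquad\text{for every }a>0. \tag{2.6}$$
If $n|R|\ge n^{1/10}$, we shift and rescale the coordinates so that $R$ becomes $Q$, and use (2.5) with $\bar n=n|R|$. This rescaling maps each of $\mathcal S_k$ and $\mathcal I_k$ into itself. On the rest of $\Omega$ we use the sample mean of the $Z_t$.

For every data set, the resulting estimator is order-preserving, lies within the range of the responses, and commutes with the addition of constants. It therefore satisfies (2.1).

## 3 Asymptotic Theory

Throughout, $d$ and $k$ are fixed. Write
$$\mathrm{MSE}(m,x)=E\{\widehat m(x)-m(x)\}^2,\qquad \mathrm{MISE}(m)=\int_\Omega\mathrm{MSE}(m,x)\,dx.$$
The upper bounds use two conditions.

- **B1.** For some $\gamma>0$, $\alpha(t)\le e^{-\gamma t}$ for all $t\ge1$. The density of $X_t$ is at least $g_0>0$ on $\Omega$.
- **B2.** There is a filtration $\{\mathcal G_t\}$ such that $X_t$ is $\mathcal G_{t-1}$-measurable, $\varepsilon_t$ is $\mathcal G_t$-measurable, and $E(e^{s\varepsilon_t}\mid\mathcal G_{t-1})\le e^{\sigma^2s^2/2}$ for all real $s$.

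The density need not be continuous. For bounded $\phi$, Condition B2 holds for independent data, and also for a Markov series of order $d$ with $X_t=(Y_{t-1},\dots,Y_{t-d})$. In the latter case, $\mathcal S_k$ is the model with $k$ unknown relevant lags.

Define the pointwise rate $\rho_n$ and the integrated rate $\bar\rho_n$ as follows.

| Class $\mathcal F$ | $\rho_n$ | $\bar\rho_n$ |
|---|---|---|
| $\mathcal S_k$ | $n^{-4/(4+\min(d,2k))}$ | $n^{-4/(4+k)}$ |
| $\mathcal I_k$, $d<2k$ | $n^{-4/(4+d)}$ | $n^{-4/(4+d)}$ |
| $\mathcal I_k$, $d=2k$ | $n^{-4/(4+2k)}$ | $(\log n/n)^{4/(3+2k)}$ |
| $\mathcal I_k$, $d>2k$ | $(\log n/n)^{4/(4+2k)}$ | $(\log n/n)^{4/(3+2k)}$ |
| $\mathcal A$ | $n^{-4/(4+d)}$ | $n^{-4/(4+d)}$ |

There is one exception. For $\mathcal I_1$ with $d\ge2$, $\bar\rho_n$ means $(\log^2n/n)^{4/5}$ in the upper bounds and $n^{-4/5}$ in the lower bound.

**Theorem 1.** *Let $\mathcal F$ be one of these classes. For each of the two losses there is an order-preserving estimator of the form given in Section 2, depending only on the class, $\sigma$ and $g_0$, such that under B1 and B2, for all large $n$ and all $m\in\mathcal F$,*
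$$\mathrm{MSE}(m,x)\le C_x\,\rho_n,\qquad\text{respectively}\qquad \mathrm{MISE}(m)\le C\,\bar\rho_n. \tag{3.1}$$
*Here $x$ is any fixed interior point of $\Omega$. The constants and the threshold for $n$ depend only on $d,k,L,\sigma,g_0,\gamma$ and, in the first bound, on $x$.*

**Theorem 2.** *Let the observations be independent, with $X_t$ uniform on $\Omega$. Given $X_t$, let $Z_t$ be either $N(m(X_t),\sigma^2)$ with $\sigma>0$, or Bernoulli with mean $m(X_t)$. Let $\mathcal F$ be one of the classes above, restricted to $0\le m\le1$ in the Bernoulli case. There is $c>0$ such that, for all large $n$, every order-preserving estimator satisfies*
$$\sup_{m\in\mathcal F}\mathrm{MSE}(m,x)\ge c\,\rho_n\quad\text{for all }x\in\Omega,\qquad \sup_{m\in\mathcal F}\mathrm{MISE}(m)\ge c\,\bar\rho_n. \tag{3.2}$$
*The suprema may be restricted to functions that agree on $\Omega$ with a polynomial of degree two.*

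The models of Theorem 2 satisfy B1 and B2. Apart from the stated exception, the table therefore gives the exact minimax orders for order-preserving estimators. Since the lower bounds use only quadratics, further smoothness does not help. For $d=1$, no order-preserving method improves on the rate $n^{-4/5}$ of Cai (2001), even when $m$ is known to be a parabola.

The exponents have a geometric explanation. Suppose that $f(x)>q(x)$. In deciding between $f$ and $q$, an order-preserving estimator can do no better than a test based on the observations in $\{f>q\}$. If $f$ is concave along a subspace $V_-$ and $q$ is convex along $V_+$, this set can be a thin tube of codimension $\dim(V_-+V_+)$, which may be $2k$.

To affect the integrated error, such contacts must occur at most points $x$, including points where the common gradient is not zero. In the index model this forces $V_-$ and $V_+$ to share one direction, which leaves $2k-1$. In the selection model, most points are not extreme for $f$ or $q$ along any set of coordinates. The set $\{f>q\}$ then contains a large product set, and averaging over such sets recovers the dimension $k$.

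We next compare with smoothers of the weighted Nadaraya-Watson type.

**Corollary 1.** *In the Gaussian model of Theorem 2, let $\widehat m(x)=\sum_tw_t(x)Z_t$, with nonnegative weights depending only on $x$ and $X_1,\dots,X_n$. For large $n$, its maximum MSE at any $x\in\Omega$ and its maximum MISE over $\mathcal S_1$ are both at least $c\,n^{-4/(4+d)}$.*

For example, take $d=10$ and $k=2$. The integrated error of such smoothers is at best $n^{-2/7}$. The estimator of Section 2 attains $n^{-2/3}$ over $\mathcal S_2$ and $(\log n/n)^{4/7}$ over $\mathcal I_2$.

**Corollary 2.** *Let the data be independent, or let $\{Y_t\}$ be Markov of order $d$ with $X_t=(Y_{t-1},\dots,Y_{t-d})$. Assume B1, and suppose that $F(y\mid\cdot)=P(Y_t\le y\mid X_t=\cdot)$ belongs to $\mathcal F$ for every $y$. Apply an estimator of Theorem 1, with $\sigma=1/2$, to $Z_t=I(Y_t\le y)$. The result is a distribution function in $y$ for every $x$ and every sample, and the corresponding bound in (3.1) holds uniformly in $y$.*

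The relevant lags or directions may change with $y$. In the Bernoulli case, the proof of Theorem 2 uses order preservation only on binary responses. It therefore applies to every regression method that always gives a monotone result when it is run separately at each threshold. It does not apply to procedures that pool the thresholds, such as rearrangement (Chernozhukov, Fernández-Val and Galichon, 2010) or a single selection of variables for all $y$.

Some questions remain open. Our estimators use knowledge of $k$, $L$, $\sigma$ and $g_0$, and as defined they are not computable in polynomial time. We have not treated pointwise risk on the boundary or smoothness below two. The logarithmic gap for the integrated error over $\mathcal I_1$ is unresolved.

## Appendix: Proofs

The letters $C$ and $c$ denote positive constants that may change from line to line, and $n$ is always large. For $D\in\mathcal D_l$, put $\nu(D)=\bar n|D|h_l^4$.

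We use Theorem 2 of Merlevède, Peligrad and Rio (2009). Let $\{\xi_t\}$ be stationary and centered, with $|\xi_t|\le1$ and strong mixing coefficients at most $e^{-\gamma t}$. Put $v^2=\mathrm{Var}(\xi_1)+2\sum_{t\ge1}|\mathrm{Cov}(\xi_1,\xi_{1+t})|$. Then, for $n\ge2$ and $y>0$,
$$P\Big(\Big|\sum_{t=1}^n\xi_t\Big|\ge y\Big)\le2\exp\Big(-\frac{c\,y^2}{nv^2+1+y\log^2n}\Big), \tag{A.1}$$
where $c$ depends only on $\gamma$.

**Lemma 1.** *Assume B1 and B2. Let $R$ be a box with $\bar n=n|R|\ge n^{1/10}$, rescaled to $Q$. Take a scheme whose constant $\kappa$ does not depend on $n$ or $R$, and put*
$$g_1=2^{-d}g_0,\qquad \tau=\max\{\kappa,\ 2\sigma(\kappa/g_1)^{1/2}\}.$$
*If $m\in\mathcal F$ and $f_0\in\mathcal F_0$ is within $1/\bar n$ of $m$ on $2Q$, then*
$$\mathrm{MSE}(m,x)\le C\,h^4_{\ell_{f_0}(x)}\qquad\text{for all }x\in Q.$$

**Proof.** Fix $x$. Let $E_n$ be the event that $N_D\ge g_1\bar n|D|/2$ for all windows.

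We first show that $E_n$ is very likely. By B1, $p=P(X_t\in x+D)$ satisfies
$$np\ge g_1\bar n|D|\ge g_1\nu(D)\,\bar n^{4/\kappa}.$$
By (2.2), $\nu(D)\ge(\log32)/\kappa$, so $np\ge1$. For the centered indicators of $\{X_t\in x+D\}$,
$$v^2\le p+2\sum_{t\ge1}\min(p,e^{-\gamma t})\le Cp\log n.$$
Hence (A.1) gives
$$P(N_D<np/2)\le2\exp(-c\,np/\log^2n)\le2\exp\{-\kappa\nu(D)w_n\},\qquad w_n=c\,\bar n^{4/\kappa}/\log^2n.$$
For $w\ge1$ and nonnegative $a_i$ we have $\sum a_i^w\le(\sum a_i)^w$. Thus (2.2) yields $P(E_n^c)\le2\cdot31^{-w_n}$, which tends to zero faster than any power of $n$. By (2.5), $|\widehat m(x)-m(x)|\le2L+\max_t|\varepsilon_t|$, and $E\max_t\varepsilon_t^4\le Cn$. By the Cauchy-Schwarz inequality, $E_n^c$ contributes $O(n^{-2})$ to the MSE.

Next we bound the noise. On $E_n$, let $\bar\varepsilon_D$ be the mean of the errors in $x+D$, and put
$$\Xi=\max_l\max_{D\in\mathcal D_l}(|\bar\varepsilon_D|-\tau h_l^2)_+.$$
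Successive conditioning and B2 give $E\exp(sN_D\bar\varepsilon_D-\sigma^2s^2N_D/2)\le1$, where $N_D\bar\varepsilon_D$ denotes the sum of the errors in $x+D$. Taking $s=\pm y/\sigma^2$ and using Markov's inequality, we get
$$P(|\bar\varepsilon_D|\ge y,\ E_n)\le2\exp\{-g_1\bar n|D|y^2/(4\sigma^2)\}.$$
By the choice of $\tau$ and (2.2), for $w\ge1$,
$$P\Big(\max_{D\in\mathcal D_l}|\bar\varepsilon_D|\ge w\tau h_l^2,\ E_n\Big)\le2\cdot32^{-(l+1)w^2}.$$
Consequently,
$$E(\Xi^2;E_n)\le\sum_l4\tau^2h_l^4\,32^{-l}\int_1^\infty(w-1)32^{-w^2}dw\le Ch_0^4. \tag{A.2}$$

It remains to prove that, on $E_n$,
$$|\widehat m(x)-m(x)|\le e_n,\qquad e_n=3\tau h^2_{\ell_{f_0}(x)}+\Xi+2/\bar n. \tag{A.3}$$
Choosing $f=f_0$ in (2.4) gives $\widetilde m(x)\ge m(x)-e_n$.

For an arbitrary pilot $f$, take $l$ and $D$ from (2.3), applied to $(f,f_0)$. The mean of $f-f_0$ over the observations in $x+D$ is at least $f(x)-f_0(x)-\tau h_l^2$. The corresponding bracket in (2.4) is therefore at most
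$$m(x)+2/\bar n+\Xi+3\tau\{h_l^2-h^2_{\ell_f(x)}\}\le m(x)+e_n.$$
Thus $\widetilde m(x)\le m(x)+e_n$.

Now apply (2.3) to $(f_0,0)$. The mean response in the resulting window is at least $m(x)-e_n$, so $\max_tZ_t\ge m(x)-e_n$. The pair $(0,f_0)$ similarly gives $\min_tZ_t\le m(x)+e_n$. This proves (A.3).

Finally, $\mathcal D_0$ is nonempty by (2.3) with $f_1=f_2=0$, so (2.2) implies $1/\bar n\le Ch_0^4$. The lemma follows from (A.2) and (A.3). □

Let $\psi$ be a Borel function on $\mathbb R^j$, let $h>0$, and let $M,N$ be positive integers. Call $y$ *$(h,M,N)$-typical* for $\psi$ if each of the inequalities
$$\psi(y+ha)\ge\psi(y),\qquad\psi(y+ha)\le\psi(y)$$
holds for at least $N$ vectors $a\in\mathbb Z^j$ with $|a|_\infty<M$. Every point is typical when $N=1$.

**Lemma 2.** *In any axis-parallel cube of side $Mh$, the points that are not $(h,M,N)$-typical occupy a fraction at most $2(N-1)/M^j$ of the volume.*

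**Proof.** Take the cube half-open. Each translate of $h\mathbb Z^j$ meets it in $M^j$ points. Among any $N$ of these points, one with the smallest value of $\psi$ meets the first requirement. So at most $N-1$ of the $M^j$ points fail it, and the same holds for the second requirement. Integrate over the translates. □

Lemmas 3–5 are deterministic, and in them we write $n$ for $\bar n$. Their constants $\kappa$ depend only on $d$, $k$ and $L$.

Every member of $\mathcal I_k$ has the form $f(x)=\psi(U^Tx)$. Here $U$ is a $d\times k$ matrix with orthonormal columns, and $\psi$ obeys the bounds that define $\mathcal H$. Those bounds imply $|\nabla\psi|\le2L$. By discretizing $U$ and applying the Arzelà-Ascoli theorem, we can choose the pilots with all their matrices in a set $\mathcal U$ of at most $n^C$ elements. For $\mathcal S_k$, we take for $\mathcal U$ the $\binom dk$ coordinate matrices. We fix one representation $(\psi,U)$ for each pilot.

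For two pilots, let $G=(U_1,U_2)^T$, a $2k\times d$ matrix. Taylor's formula gives
$$(f_1-f_2)(z+u)\ge(f_1-f_2)(z)+u^T\nabla(f_1-f_2)(z)-\tfrac L2|Gu|^2. \tag{A.4}$$
Fix orthonormal eigenvectors $e_1,\dots,e_d$ of $G^TG$, with eigenvalues $s_1^2\ge\dots\ge s_d^2$ and $s_i\ge0$. Then $s_1\le\sqrt2$, and at most $\min(d,2k)$ of the $s_i$ are nonzero. The *orthant boxes* of $(U_1,U_2)$ at bandwidth $h$ are the $2^d$ sets
$$\Big\{\sum_{i=1}^d\omega_it_ie_i:\ 0<t_i<\min(h/s_i,\,d^{-1/2})\Big\},\qquad\omega\in\{-1,1\}^d, \tag{A.5}$$
where $h/0=\infty$. They lie in $Q$, and $|Gu|^2\le2kh^2$ on each of them. For one choice of $\omega$, the linear term in (A.4) at $z=x$ is nonnegative. That box satisfies (2.3) whenever $\kappa\ge kL$.

**Lemma 3.** *There is a scheme with $l^*=0$ and $h_0=(\lambda_n/n)^{1/(4+\min(d,2k))}$, where $\lambda_n=1$ for $\mathcal S_k$ and $\lambda_n=\log n$ for $\mathcal I_k$.*

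**Proof.** Let $\mathcal D_0$ consist of all orthant boxes at bandwidth $h_0$. We have just checked (2.3). Each box has volume at least $ch_0^{\min(d,2k)}$, so $\nu(D)\ge c\lambda_n$. There are at most $e^{C\lambda_n}$ boxes, so (2.2) holds for large $\kappa$. □

In each of the next two proofs we define when $x$ is typical for $f$ at level $l$. All points will be typical at level $l^*$, and at every level if $f=0$. We then let $\ell_f(x)$ be the least $l$ such that $x$ is typical at all levels from $l$ on. If the points of $Q$ that are not typical at level $l$ have measure at most $C2^{-9l/2}$, then
$$\int_Qh^4_{\ell_f(x)}\,dx\le2^dh_0^4+C\sum_{l\ge0}16^{l+1}h_0^4\,2^{-9l/2}\le Ch_0^4. \tag{A.6}$$

**Lemma 4.** *There is a scheme for $\mathcal S_k$ with $h_0=n^{-1/(4+k)}$ such that (A.6) holds for every pilot.*

**Proof.** Put
$$p_l=2^{-9l/2},\qquad M_l=\lfloor1/h_l\rfloor,\qquad N_{l,j}=\lceil p_lM_l^j\rceil\quad(0\le j\le k).$$
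Let $l^*$ be the first $l$ with $p_l\le h_l^k$. Then $h_{l^*}\le2h_0^{9/(2k+9)}$, and $N_{l^*,j}=1$ for all $j$.

Let $f$ depend on the coordinates in $S$, a set of size $k$. Call $x$ typical for $f$ at level $l$ if, for each nonempty $J\subset S$, the subvector $x_J$ is $(h_l,M_l,N_{l,\#J})$-typical for $f$ with the other coordinates held fixed. Since $1/2\le M_lh_l\le1$, Lemma 2 and Fubini's theorem show that the exceptional points of $Q$ have measure at most $Cp_l$. This gives (A.6).

We now define $\mathcal D_l$, writing $h=h_l$ and $M=M_l$. Take coordinate sets $S_1,S_2$ of size $k$. Put $J_1=S_1\setminus S_2$ and $J_2=S_2\setminus S_1$, let $j$ be their common size, and let $N'=\lceil4^{-k}N_{l,j}\rceil$. Choose sets $A_1\subset\mathbb Z^{J_1}$ and $A_2\subset\mathbb Z^{J_2}$, each of $N'$ vectors with sup norm less than $M$, and regard them as subsets of $\mathbb Z^d$. If $j=0$, both are $\{0\}$. Choose also signs $\omega_i$, $i\in S_1\cup S_2$. The associated window is
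$$D=\bigcup_{a_1\in A_1,\ a_2\in A_2}\big\{u\in Q:\ 0<\omega_i(u-ha_1-ha_2)_i<h\ \text{ for all }i\in S_1\cup S_2\big\}.$$
Let $\mathcal D_l$ contain all these windows.

The boxes in the union are disjoint, so $|D|\ge N'^2h^{k+j}\ge cN'p_lh^k$. Therefore
$$\nu(D)\ge cN'p_l\,2^{l(k+4)}\ge cN'2^{l/2}\ge cN'(l+1).$$
For given $S_1,S_2$, the number of windows is at most
$$4^k\{e(2M)^j/N'\}^{2N'}\le\exp\{CN'(l+1)\}.$$
The number of pairs $S_1,S_2$ is bounded, so (2.2) holds for large $\kappa$.

To verify (2.3), let $x$ be typical at level $l$ for $f_1$ and $f_2$, whose coordinate sets are $S_1$ and $S_2$. There are at least $N_{l,j}$ admissible vectors $a_1\in\mathbb Z^{J_1}$ with $f_1(x+ha_1)\ge f_1(x)$. There are also at least $N_{l,j}$ admissible vectors $a_2\in\mathbb Z^{J_2}$ with $f_2(x+ha_2)\le f_2(x)$. At $z=x+ha_1+ha_2$ we have
$$(f_1-f_2)(z)\ge(f_1-f_2)(x),\qquad \partial_i(f_1-f_2)(z)=\partial_if_1(x+ha_1)-\partial_if_2(x+ha_2).$$

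For each $i\in S_1\cup S_2$ in turn, compare a median of the numbers $\partial_if_1(x+ha_1)$ with a median of the numbers $\partial_if_2(x+ha_2)$. If the first is at least the second, keep the $a_1$ with values at or above their median and the $a_2$ with values at or below theirs, and put $\omega_i=1$. Otherwise reverse both inequalities and put $\omega_i=-1$. Each step keeps at least half of each set, and there are at most $2k$ steps.

We can thus choose $A_1,A_2$ of size $N'$ such that $\omega_i\partial_i(f_1-f_2)(z)\ge0$ for all $i\in S_1\cup S_2$ and all the corresponding $z$. Applying (A.4) at each $z$ proves (2.3) for $\kappa\ge kL$. □

**Lemma 5.** *Let $d\ge2k$. Put $\lambda_n=\log n$ if $k\ge2$, and $\lambda_n=\log^2n$ if $k=1$. There is a scheme for $\mathcal I_k$ with $h_0=(\lambda_n/n)^{1/(2k+3)}$ such that (A.6) holds for every pilot.*

**Proof.** Put $p_l=2^{-9l/2}(\log n)/\lambda_n$, and let $l^*$ be the first $l$ with $p_l\le h_l$. Then $h_{l^*}\le2h_0^{9/11}$, and
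$$p_l\,n\,h_l^{2k+3}\ge\log n. \tag{A.7}$$

Call $x$ typical at level $l$ for $f=\psi(U^T\cdot)$ if $U^Tx$ is $(h_l,M,\lceil p_lM\rceil)$-typical for $\psi$ for every $M\in\{1,2,4,\dots\}$ with $M\le1/h_l$. All points are typical at level $l^*$. The set $U^TQ$ is covered by cubes of side $Mh_l$ with bounded total volume. By Lemma 2 and Fubini's theorem, the exceptional points of $Q$ have measure at most
$$C\sum_Mp_lM^{1-k}\le C2^{-9l/2}.$$
Indeed, the sum is geometric for $k\ge2$ and has $O(\log n)$ terms for $k=1$. This gives (A.6).

Fix $l$ and $U_1,U_2\in\mathcal U$, and write $h=h_l$ and $\theta=s_{2k}$. We distinguish two cases.

*Case 1: $\theta<4kh$.* Put the orthant boxes (A.5) into $\mathcal D_l$. Their sides with index $i\ge2k$ are bounded below by a constant. So $|D|\ge ch^{2k-1}$ and $\nu(D)\ge c\log n$. One of these boxes satisfies (2.3).

*Case 2: $\theta\ge4kh$.* Let $M$ be the largest power of two with $Mh\le\theta/(4k)$. Put $N=\lceil p_lM\rceil$ and $N'=\lceil2^{-k}N\rceil$. Let each of $E_1,E_2$ be a union of $N'$ open cells of the lattice $h\mathbb Z^k$ inside $[-Mh,Mh]^k$. Put into $\mathcal D_l$ all sets
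$$D=\{u+v:\ u\perp\ker G,\ Gu\in E_1\times E_2,\ v\in\ker G,\ |v|\le1/2\}.$$
They lie in $Q$, because $|u|\le\sqrt{2k}\,Mh/\theta\le1/2$. Since $M\ge\theta/(8kh)$,
$$|D|\ge\frac{cN'^2h^{2k}}{s_1\cdots s_{2k}}\ge\frac{cN'p_lMh^{2k}}{\theta}\ge cN'p_lh^{2k-1}.$$
By (A.7), $\nu(D)\ge cN'\log n$. The number of these sets is at most $(2M)^{2kN'}\le n^{CN'}$.

Suppose that $x$ is typical at level $l$ for both pilots. At least $N$ vectors $a$ with $|a|_\infty<M$ satisfy $\psi_1(U_1^Tx+ha)\ge f_1(x)$. For each of them, choose a cell with vertex $ha$ on which the linear term of the Taylor expansion at $U_1^Tx+ha$ is nonnegative. For $y$ in this cell,
$$\psi_1(U_1^Tx+y)\ge f_1(x)-kLh^2/2.$$
A cell has $2^k$ vertices, so at least $N'$ distinct cells arise. Let $E_1$ be the union of $N'$ of them. In the same way, choose $E_2$ so that $\psi_2(U_2^Tx+y)\le f_2(x)+kLh^2/2$ for $y\in E_2$. The resulting window satisfies (2.3) for $\kappa\ge kL$.

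Finally, there are at most $n^C$ pairs $U_1,U_2$. For large $\kappa$, the sum in (2.2) is therefore at most $n^{C-c\kappa}$. Since $2^l\le1/h_0\le n$, this proves (2.2). □

**Proof of Theorem 1.** A fixed interior point lies in a fixed box $R$, and $n|R|\ge n^{1/10}$ for large $n$. Lemmas 1 and 3 give the pointwise bounds for $\mathcal S_k$, and for $\mathcal I_k$ with $d>2k$. For the remaining classes, use the estimator for $\mathcal S_d=\mathcal H$.

For the integrated bounds, use Lemma 4 for $\mathcal S_k$, Lemma 5 for $\mathcal I_k$ with $d\ge2k$, and Lemma 4 for $\mathcal S_d$ in the remaining cases. Let $r=k$, $2k-1$ and $d$, respectively. Let $\lambda_n$ be as in Lemma 5 in the second case, and $\lambda_n=1$ otherwise. For a box with $n|R|\ge n^{1/10}$, Lemma 1 and (A.6) give
$$\int_R\mathrm{MSE}(m,x)\,dx\le C|R|\Big(\frac{\lambda_n}{n|R|}\Big)^{4/(4+r)}=C|R|^{r/(4+r)}\bar\rho_n.$$
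By (2.6), these terms sum to at most $C\bar\rho_n$.

On the other boxes the sample mean has bounded MSE. Their total volume is at most $n^{-17/20}\sum_R|R|^{1/18}=o(n^{-4/5})$, which is negligible. □

The proof of Theorem 2 rests on the following lemma. It is the only step at which order preservation is used.

**Lemma 6.** *Consider either model of Theorem 2. Let $q$ be a regression function and $\pi$ a distribution of regression functions $f$, all with values in $[1/4,3/4]$ on $\Omega$. Suppose that $f(x)=q(x)+\delta$ for all $f$, where $\delta>0$, and put $\Delta_f=(f-q)_+$. There is $C_0$, depending only on $\sigma$, with the following property. If independent draws $f_1,f_2$ from $\pi$ satisfy*
$$E\exp\Big(C_0n\int_\Omega\Delta_{f_1}\Delta_{f_2}\Big)\le2, \tag{A.8}$$
*then every order-preserving estimator satisfies*
$$\mathrm{MSE}(q,x)+\int\mathrm{MSE}(f,x)\,\pi(df)\ge\delta^2/8.$$

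**Proof.** Let $P_f$ denote the law of the sample, and let $A=\{\widehat m(x)\le q(x)+\delta/2\}$. Since $f\le q+\Delta_f$, samples from $P_f$ and $P_{q+\Delta_f}$ can be coupled with equal covariates and ordered responses. To do so, use the same errors in the Gaussian model, and threshold the same uniform variables in the Bernoulli model. Order preservation then gives $P_f(A)\ge P_{q+\Delta_f}(A)$.

Let $\bar P=\int P_{q+\Delta_f}\,\pi(df)$. Consider the likelihood ratios of $q+\Delta_{f_1}$ and $q+\Delta_{f_2}$ against $q$ for one observation. Under $q$ and given $X_t$, their product has mean
$$\exp(\Delta_{f_1}\Delta_{f_2}/\sigma^2)\qquad\text{or}\qquad 1+\frac{\Delta_{f_1}\Delta_{f_2}}{q(1-q)},$$
evaluated at $X_t$. Both are at most $1+C_0\Delta_{f_1}\Delta_{f_2}$. Hence (A.8) implies $\chi^2(\bar P,P_q)\le1$, and the total variation distance is at most $1/2$. It follows that
$$P_q(A^c)+\int P_f(A)\,\pi(df)\ge P_q(A^c)+\bar P(A)\ge1/2.$$
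The squared error is at least $\delta^2/4$ on $A^c$ under $q$, and on $A$ under $f$. □

**Proof of Theorem 2.** For a subspace $V$, a vector $\beta\in V$ and $x\in\Omega$, define
$$q^\pm_{V,\beta,\beta_0,x}(t)=\beta_0+\beta^T(t-x)\pm\eta|P_V(t-x)|^2,\qquad t\in\Omega.$$
We only use $|\beta|\le4d\eta$ and $|\beta_0-1/2|\le4d\eta$. Such a function equals $1/2$ plus a quadratic in $P_Vt$ with coefficients of order $\eta$. Multiply this quadratic by a fixed smooth cutoff in $|P_Vt|$ that equals one for $|P_Vt|\le\sqrt d$. For a small constant $\eta=\eta(d)$ and $\dim V=k$, this extends the function to a member of $\mathcal I_k$ with values in $[1/4,3/4]$. The extension is in $\mathcal S_k$ if $V$ is a coordinate subspace. For $V=\mathbb R^d$ the quadratic is additive, and cutting off its terms separately gives a member of $\mathcal A$.

*Step 1: the hypotheses.* Fix $x\in\Omega$. Choose $(V_+,V_-,\beta)$ in one of four ways.

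1. *Pointwise risk over $\mathcal S_k$.* Take $\beta=0$ and two coordinate subspaces of dimension $k$ whose sum has dimension $r=\min(d,2k)$.
2. *Integrated risk over $\mathcal S_k$, and both risks over $\mathcal A$.* Let $V_+=V_-$ be a fixed coordinate subspace of dimension $r=k$ or $r=d$, respectively. Let $\beta$ be uniform on its ball of radius $\eta$.
3. *Pointwise risk over $\mathcal I_k$.* Take $\beta=0$ and independent, uniformly distributed $k$-dimensional subspaces $V_\pm$. Put $r=\min(d,2k)$.
4. *Integrated risk over $\mathcal I_k$.* Let $V_+$ be uniformly distributed and $\beta$ uniform on its ball of radius $\eta$. Given $\beta$, let $V_-$ be an independent copy of $V_+$. By rotation invariance, each subspace is then the span of $\beta$ and a uniformly distributed $(k-1)$-dimensional subspace of $\beta^\perp$. Put $r=\min(d,2k-1)$.

In all cases, $\beta\in V_+\cap V_-$ and $\dim(V_++V_-)=r$ almost surely. Let $\beta_0$ be independent and uniform on $[1/2-\eta,1/2+\eta]$. For $h\le1$, put
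$$\delta=\eta h^2,\qquad q=q^+_{V_+,\beta,\beta_0,x},\qquad f=q^-_{V_-,\beta,\beta_0+\delta,x}.$$
Then
$$\Delta_f(x+u)=\eta\,(h^2-|P_{V_+}u|^2-|P_{V_-}u|^2)_+.$$

Let $\Gamma$ be the event that the $r$th largest eigenvalue of $P_{V_+}+P_{V_-}$ is at least $c_0$. Its conditional probability given $(V_+,\beta,\beta_0)$ is nonrandom, by invariance in cases 3 and 4. We fix $c_0>0$ so that this probability is at least $1/2$. Let $\pi$ be the conditional law of $f$ given $(V_+,\beta,\beta_0)$ and $\Gamma$.

*Step 2: the second moment.* On $\Gamma$, $\Delta_f(x+u)>0$ implies $|P_{V_++V_-}u|\le Ch$. Therefore
$$\int_\Omega\Delta_{f_1}\Delta_{f_2}\le Ch^{4+r}. \tag{A.9}$$
So (A.8) holds with $h^{4+r}=a/n$ for a small constant $a$.

We can take $h$ larger in case 3 with $d>2k$, and in case 4 with $d\ge2k$ and $k\ge2$. In these cases $r<d$. Let $V_1,V_2$ be the subspaces of $f_1,f_2$. Condition on $V_1$, put $W=V_++V_1$, and choose a unit vector $e\perp W$.

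Let $v$ be uniform on the unit sphere of $V_2\cap\beta^\perp$. Without the conditioning on $\Gamma$, $v$ would be uniform on the unit sphere of $\beta^\perp$. That space contains $e$ and has dimension at least three. Conditioning on $\Gamma$ at most doubles probabilities, so
$$P(|v^Te|\le\sqrt h)\le C\sqrt h.$$

If $\Delta_{f_1}\Delta_{f_2}$ is positive at $x+u$, then $|P_Wu|\le Ch$ and $|v^Tu|\le h$. Hence $|(v-P_Wv)^Tu|\le Ch$. The vector $v-P_Wv$ lies in $W^\perp$ and has length at least $|v^Te|$. When $|v^Te|>\sqrt h$, this confines $u$ to a slab of width $C\sqrt h$ in one more direction, and (A.9) improves to $Ch^{4+r}\sqrt h$.

With $h^{4+r}=a(\log n)/n$, the left side of (A.8) is thus at most
$$\exp(Ca\sqrt h\,\log n)+C\sqrt h\;n^{Ca}.$$
This tends to one if $a$ is small, so (A.8) holds again.

In every case, $\delta^2$ now has the order claimed in (3.2). Apply Lemma 6, average over $(V_+,\beta,\beta_0)$, and remove the conditioning on $\Gamma$ at the cost of a factor two. This gives
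$$E\,\mathrm{MSE}(q,x)+2E\,\mathrm{MSE}(f,x)\ge\delta^2/8, \tag{A.10}$$
which proves the pointwise bounds.

*Step 3: a prior that does not depend on $x$.* Consider cases 2 and 4, in which $(V_-,\beta)$ and $(V_+,\beta)$ have the same law. Expanding about the origin, we have
$$q^\pm_{V,\beta,\beta_0,x}=q^\pm_{V,b,b_0,0},\qquad b=\beta\mp2\eta P_Vx,\qquad b_0=\beta_0-\beta^Tx\pm\eta|P_Vx|^2.$$
For fixed $V$ and $x$, the map $(\beta,\beta_0)\mapsto(b,b_0)$ preserves Lebesgue measure on $V\times\mathbb R$. It takes $\{|\beta|\le\eta,\ |\beta_0-1/2|\le2\eta\}$ into $\{|b|\le4d\eta,\ |b_0-1/2|\le4d\eta\}$.

Let $\Pi$ be the law under which $V$ is distributed as $V_+$ and, given $V$, $(b,b_0)$ is uniform on the latter set. The parameters of $q$ and of $f$ have densities with respect to $\Pi$ that are bounded uniformly in $x$ and $n$. So (A.10) implies
$$\int\big\{\mathrm{MSE}(q^+_{V,b,b_0,0},x)+\mathrm{MSE}(q^-_{V,b,b_0,0},x)\big\}\,d\Pi\ge c\,\delta^2\qquad\text{for all }x\in\Omega.$$
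Since $\Pi$ does not depend on $x$, integration over $\Omega$ proves the integrated bounds. □

**Proof of Corollary 1.** The smoother is order-preserving. Its MSE is a mean squared linear function of $m$ plus a variance term free of $m$, so both risks are convex in $m$. The functions used for $\mathcal A$ in the last proof have the form $1/2+\sum_i\psi_i(t_i)$. Each is the average of the $d$ functions $1/2+d\,\psi_i(t_i)$, which belong to $\mathcal S_1$ if $\eta$ is small. The lower bounds for $\mathcal A$ therefore apply over $\mathcal S_1$. □

**Proof of Corollary 2.** Hoeffding's lemma gives B2 with $\sigma=1/2$ for every $y$, so Theorem 1 applies with constants free of $y$. The vector of indicators is nondecreasing in $y$, and is constant on each interval, closed on the left, between consecutive distinct observations. The estimate is therefore a nondecreasing, right-continuous step function. As it lies within the range of the indicators, it equals $0$ for $y<\min_tY_t$ and $1$ for $y\ge\max_tY_t$. □
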